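# The Price of Item-Dependent Relevant Features in Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandit recommendation in which each of $M$ items attracts users through its own unknown set of at most $k$ out of $d$ binary features, and ask what it costs that these sets differ between items. The existing analysis of this model charges a factor $2^K$, where $K$ is the size of the union of the sets. For independent features of bounded bias, fixed $k\ge2$, gap $\Delta$ and horizon $T\ge\max\{d,M^2/\Delta^4\}$, we show that the minimax regret is, up to constant factors,
$$\frac{M\log T}{\Delta}\,\min\Big\{K^k,\ \log^kT,\ \frac1\Delta\Big\}.$$
For logistic click probabilities the exponent $k$ becomes $1$. With many items and small gaps, the optimal dependence on the horizon is therefore $\log^{k+1}T$ in general and $\log^2T$ in the logistic model, even for uniformly distributed users. The upper bounds rest on a limit to how much any recommendation rule can distort the data that an item receives.

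## 1 INTRODUCTION

A recommendation system learns about an item only from the users to whom it shows that item. It must balance exploration against exploitation, and when users have different tastes it must strike this balance for many kinds of users at once. Clustering users by their features makes the task manageable, provided the system can find out which features matter.

[Chi et al., 2019] proposed that each item has its own *sparse relevant user features*: a small set of binary features that determines a user's interest in it. Their method, HSB, selects features for each item and runs a bandit on the resulting user groups. Since recommendations can spoil the data used for selection, HSB includes a protection mechanism that forces some assignments. Its regret bound has a leading term of order $2^KM/\Delta$ times a logarithm, where $K$ counts the features relevant to at least one item. An unspecified constant and the cost of protection are added to this term. The authors remark that $2^K$ can be sharpened, without determining the correct factor.

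We ask what item-dependence really costs. The natural guess is that it costs nothing. Each item has at most $2^k$ groups, and if these are known, a standard UCB argument gives regret $O(2^kM\log T/\Delta)$ whatever the value of $K$.

This guess is wrong. Write $s=\min\{K,\log T\}$. When the gap is small, the classical rate $M\log T/\Delta$ is multiplied by $s^k$ if interest is an arbitrary function of the relevant features, and by $s$ if it is logistic. If all items share one unknown set of $k$ features, the factor is constant.

The reason is competition. An item is cheap to explore only on users who have no much better alternative. Other items, each depending on just two features, can leave a niche in which many features are mutually exclusive. In that niche, each hypothesis about the first item's relevant features must be tested separately.

Our upper bound shows that nothing worse can happen. Among $T$ random users with $d\le T$ features, even a selector who sees the whole sample cannot list more than $O(\log^kT)$ users such that each shows a pattern on $k$ features absent from the earlier ones. On the full cube, such a list can have length $\binom dk$. Consequently, an optimistic algorithm needs no protection mechanism. The same algorithm has gap-free regret $\tilde O(\sqrt{MT})$, and a variant handles dependent, nonstationary features.

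Our study is theoretical. Unlike HSB, our algorithm needs to know $k$ and a bound on the bias of the features, and our conditions on users are stronger than a nonsingular second moment.

### 1.1 RELATED WORK

In terms of how users are grouped, we follow [Chi et al., 2019]. The clusters of [Gentile et al., 2017] are also item-dependent, but are built from individual histories. [Tekin and van der Schaar, 2014] study action-dependent relevance for Lipschitz rewards, where regret is polynomial in $T$. For sparse linear items, [Bastani and Bayati, 2020] and [Wang et al., 2018] obtain polylogarithmic regret by forced sampling. They assume that each item is either inferior everywhere by a fixed margin or clearly best on a well-conditioned region, and their constants depend on these assumptions. We assume nothing about where an item is best.

In terms of guarantees, the closest results are those for general function classes. Bounds for optimism scale with the eluder dimension [Russo and Van Roy, 2013, Li et al., 2022], which is at least $\binom dk$ in our general model and at least $d$ in the logistic one. For a class $\mathcal F$, AdaCB [Foster et al., 2021] has regret
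$$\tilde O\Big(\min\Big\{\sqrt{MT\log|\mathcal F|},\ \theta^{\rm val}M\log|\mathcal F|/\Delta\Big\}\Big),$$
where $\theta^{\rm val}$ is a disagreement coefficient. With item-dependent features, $\log|\mathcal F|$ grows linearly in $M$. These bounds then scale as $M\sqrt T$ and $\theta^{\rm val}M^2/\Delta$. Up to logarithms we obtain $\sqrt{MT}$ and $M/\Delta$, and in the gap-dependent case we determine the logarithms as well. Our hard instances contain a star set in the sense of [Foster et al., 2021]. The new point is that competing items create it inside a well-conditioned user distribution.

In terms of technique, our main tool is a form of the decision list compression theorem of [Lovett et al., 2020]. Other borrowed ideas are credited where they are used.

## 2 Learning Model, User Groups, and Feature Screening

### 2.1 Learning Model

At round $t=1,\dots,T$, the learner receives a nonempty set $C_t\subset[M]$ of available items and a user $x_t\in\{0,1\}^d$. It recommends $a_t\in C_t$ and observes a click $y_t$. Given everything so far, $y_t$ is Bernoulli with mean $f_{a_t}(x_t)$. The regret is
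$$R_T=\sum_{t\le T}r_t,\qquad r_t=\max_{a\in C_t}f_a(x_t)-f_{a_t}(x_t).$$

Each $f_a$ depends only on an unknown set $J^a\subset[d]$ with $|J^a|\le k$. We write $U=\bigcup_aJ^a$ and consider two models.

- In the *group model*, $f_a$ is any $[0,1]$-valued function of the features in $J^a$. This is the structure used by the clustering step of HSB.
- In the *logistic model*, $f_a(x)=\sigma(\beta^a_0+\sum_{i\in J^a}\beta_i^ax_i)$, where $\sigma(z)=1/(1+e^{-z})$. The argument of $\sigma$ always lies in $[-B,B]$, for a known $B\ge3$.

An instance has *gap* $\Delta$ if, for all $a,b,x$, the numbers $f_a(x)$ and $f_b(x)$ are either equal or at least $\Delta$ apart.

### 2.2 User Groups and Novel Sequences

For $S\subset[d]$, the *group* $[x]_S$ consists of all vectors that agree with $x$ on $S$. It *fixes* the features in $S$ and has width $\operatorname{wd}([x]_S)=|S|$. At any round, $n_a(G)$ is the number of earlier rounds in which item $a$ was shown to a user in $G$. The average click in those rounds is $\bar y_a(G)$, taken to be $0$ if there are none.

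Let $\mathcal H$ be a family of subsets of the cube. A sequence $z_1,\dots,z_m$ is *$\mathcal H$-novel* if there are $H_1,\dots,H_m\in\mathcal H$ such that
$$z_i\in H_i,\qquad z_j\notin H_i\quad\text{for all }j<i.$$
Let $\nu(\mathcal H)$ be the greatest length of an $\mathcal H$-novel subsequence of $x_1,\dots,x_T$. This is an eluder dimension restricted to the users who actually arrive.

For a set $W$ of $w$ features, we use two families.

- $\mathcal H_{\rm grp}(W)$ contains the groups that fix at most $k$ features, all in $W$. It has at most $2^k\binom{w+k}{k}$ members.
- $\mathcal H_{\rm lin}(W)$ contains the sets $\{x:\phi(x)\ne0\}$, where $\phi$ is an affine function of at most $2k$ features in $W$. It has at most $(w+1)^{2k}2^{4^k}$ members.

### 2.3 Feature Screening

Given $\delta\in(0,1)$, put $\ell=\log(6MT(2d+1)^{2k}/\delta)$. Feature $i$ is *detected* if there are an item $a$, a bit $b$, and a group $G$ of width less than $2k$ not fixing $i$, such that $G'=G\cap\{x_i=b\}$ satisfies
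$$n_a(G')\,|\bar y_a(G')-\bar y_a(G)|>2\sqrt{\ell\,n_a(G)}.\tag{1}$$
We make no assumption on signal strength, so a relevant feature may remain undetected. The analysis shows that its effect is then covered by the confidence intervals.

## 3 Optimistic Group Bandit

The Optimistic Group Bandit (OGB) keeps one set $\hat U$ of detected features. It does not commit to a clustering for any item. Instead, it scores an item by the most favorable clustering that fits the data.

**Plausible Clusterings**

Let $\gamma\in(0,1/2]$ be the bias parameter of Section 4, and put $\alpha=5(2/\gamma)^{(k+1)/2}$. Consider a pair $(g,J)$, where $|J|\le k$ and $g$ is a function in the model that depends only on $J$. The pair is *plausible for $a$* if, for every $x$ and every $J'\subset[d]$ with $|J'|\le k$,
$$|g(x)-\bar y_a([x]_S)|\le\alpha\sqrt{\ell/n_a([x]_S)},\qquad S=(J\cup J')\cap\hat U.\tag{2}$$
The right side is infinite when the count is zero. Comparing candidates on their common refinements is in the spirit of [Goldenshluger and Lepski, 2011].

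**Making Recommendations**

> **Algorithm 1** Optimistic Group Bandit
>
> **Input:** the model, $k,\gamma,\delta,T$, and an initial set $\hat U$.
>
> For $t=1,\dots,T$:
> 1. Add every detected feature to $\hat U$.
> 2. Receive $C_t$ and $x_t$.
> 3. For $a\in C_t$, let $\mathrm{UCB}_a$ be the maximum of $g(x')$ over pairs $(g,J)$ plausible for $a$ and over $x'\in[x_t]_{\hat U}$. Use $0$ if no pair is plausible.
> 4. Recommend the item with the largest $\mathrm{UCB}_a$, breaking ties by index, and observe $y_t$.

The recommendation depends on $x_t$ only through the features in $\hat U$. For fixed $k$, a round takes polynomial time: for each $J$ and each value of $x'$ on $J$, step 3 is a linear program in the values of $g$ or in its logistic coefficients.

## 4 Regrets Analysis

We first bound the length of novel sequences, then derive regret bounds for OGB, and finally show that they are optimal.

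**Condition 1.** Each $x_t$ is independent of the past and of $C_t$. Its law is a fixed product distribution $\mu$ with $\mu(x_i=1)\in[\gamma,1-\gamma]$ for all $i$.

**Condition 2.** Given all earlier users and $x_{t,1},\dots,x_{t,i-1}$, the probability that $x_{t,i}=1$ lies in $[\gamma,1-\gamma]$, for all $t$ and $i$.

Condition 2 is the source model of [Santha and Vazirani, 1986]. It is weaker than Condition 1, allowing correlated features, drifting users, and sets $C_t$ that depend on $x_t$.

**Theorem 1.** *Assume Condition 2 and fix a set $W$ of $w$ features. Write $\Lambda(\mathcal H)=k+\log(T|\mathcal H|/\delta)$. Each of the following holds with probability at least $1-\delta$:*
$$\nu(\mathcal H_{\rm grp}(W))\le\nu_{\rm grp}:=\min\Big\{2^k\binom{w+k}{k},\ \Big(\frac{e\,\Lambda(\mathcal H_{\rm grp}(W))}{\gamma k}\Big)^k\Big\},$$
$$\nu(\mathcal H_{\rm lin}(W))\le\nu_{\rm lin}:=\min\Big\{w+1,\ \Big\lceil\frac{2\Lambda(\mathcal H_{\rm lin}(W))}{\gamma}\Big\rceil\Big\}.$$

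Theorem 1 concerns all subsequences simultaneously, so it applies to the data of every item under every recommendation rule.

**Theorem 2.** *Under Condition 1, start OGB with $\hat U=\emptyset$ and put $W=U$. Alternatively, under Condition 2, start it with $\hat U=[d]$ and put $W=[d]$. In either case, on any instance with gap $\Delta$, with probability at least $1-2\delta$,*
$$R_T\le2\min\{Q/\Delta,\ \sqrt{QT}\}.$$
*Here $Q=5\cdot2^k\alpha^2M\ell\,\nu_{\rm grp}$ in the group model. In the logistic model, $Q=CM\ell\,\nu_{\rm lin}$, where $C$ depends only on $k,\gamma,B$.*

OGB does not need to know $\Delta$, $|U|$ or $\mu$. Its bound contains neither a burn-in constant nor a term for forced assignments.

For the remaining results, all items are always available and $\mu$ is any fixed law satisfying Condition 1. Let $\mathfrak R_{\rm grp}$ and $\mathfrak R_{\rm log}$ be the minimax expected regrets in the two models, over instances with gap $\Delta$ and $|U|\le K$. We assume
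$$k\ge2,\quad M\ge2,\quad 1\le K\le\min\{d,kM\},\quad 0<\Delta\le\tfrac1{10},\quad T\ge\max\{d,M^2/\Delta^4\}.\tag{3}$$

**Theorem 3.** *Assume (3). Let integers $m\ge1$ and $0\le q\le k$ satisfy $2mq\le K$, $6mq\le M$ and $\gamma^{-2mq}\le T^{1/8}$. Then*
$$\mathfrak R_{\rm grp}\ge\frac{M\log T}{1000\,\Delta}\min\{m^q,1/\Delta\}.$$
*If $q\le1$, the same bound holds for $\mathfrak R_{\rm log}$.*

**Theorem 4.** *Assume (3), and let $s=\min\{K,\log T\}$. Up to factors depending only on $k$, $\gamma$ and, in the logistic model, $B$,*
$$\mathfrak R_{\rm grp}\asymp\frac{M\log T}{\Delta}\min\Big\{s^k,\frac1\Delta\Big\},\qquad
\mathfrak R_{\rm log}\asymp\frac{M\log T}{\Delta}\min\Big\{s,\frac1\Delta\Big\}.$$

OGB attains the first term of each minimum. The second is attained by adding an initial phase of forced assignments, tuned to $\Delta$. Thus forced exploration improves the minimax order only when $1/\Delta$ is much smaller than $s^k$, or than $s$ in the logistic model.

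All instances in the proof of Theorem 3 have the same union $U$. Revealing $U$ to the learner therefore does not change the rate: the cost lies in finding which features belong to which item. As usual for minimax bounds, these instances depend on $T$. For fixed $K$, the extra factor stops growing once $\log T$ exceeds $K$.

## A Appendix

### A.1 Proof of Theorems 1 and 2

We use three lemmas, whose proofs are deferred to Section A.3. For $E\subset\{0,1\}^d$, let $p(E)$ be the supremum of $P(X\in E)$ over random vectors in which each bit, given the earlier bits, equals $1$ with probability in $[\gamma,1-\gamma]$.

**Lemma 1.** *Let $H_1,\dots,H_m$ be groups and put $E_i=H_i\setminus\bigcup_{j>i}H_j$. For every $\eta\in(0,1]$,*
$$\sum_{i=1}^m(\gamma\eta)^{\operatorname{wd}(H_i)}\,p(E_i)^\eta\le1.$$

For the uniform law, an inequality of this type follows from Lemma 2.12 and Corollary 2.18 in the arXiv version of [Lovett et al., 2020]. We give a direct proof because we allow dependent features.

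**Lemma 2.** *Let $N\ge1$ be an integer. Suppose each member of a subsequence of $x_1,\dots,x_T$ lies in some $H\in\mathcal H$ containing fewer than $N$ earlier members. Then the subsequence has length at most $N\nu(\mathcal H)$.*

**Lemma 3.** *In either setting of Theorem 2, with probability at least $1-\delta$, the following holds at every round: $\hat U\subset W$, and $(f_a,J^a)$ is plausible for every item $a$. This remains true if some initial recommendations are replaced by a fixed schedule.*

**Proof of Theorem 1.** *Groups.* The sets witnessing a novel sequence are distinct, which gives the first term of $\nu_{\rm grp}$.

For the second, write $\mathcal H=\mathcal H_{\rm grp}(W)$ and $\Lambda=\Lambda(\mathcal H)$, and put
$$\eta=k/\Lambda\le1,\qquad A=(\gamma\eta)^{-k},\qquad m=\lceil e^kA\rceil.$$
Fix rounds $t_1<\dots<t_m$ and groups $H_1,\dots,H_m\in\mathcal H$. These groups witness novelty exactly when $x_{t_i}\in E_i$ for all $i$. By successive conditioning, this has probability at most $\prod_ip(E_i)$. Lemma 1 gives $\sum_ip(E_i)^\eta\le A$, so the AM–GM inequality yields
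$$\prod_ip(E_i)\le(A/m)^{m/\eta}\le e^{-\Lambda m}.$$
There are at most $(T|\mathcal H|)^m$ choices of rounds and groups. A novel subsequence of length $m$ therefore exists with probability at most $\delta^m\le\delta$. If none exists, then $\nu(\mathcal H)\le m-1\le e^kA$, as claimed.

*Affine functions.* Now let $\mathcal H=\mathcal H_{\rm lin}(W)$, and fix a defining affine function for each member. A novel sequence has witnesses $\phi_1,\dots,\phi_m$ with $\phi_i(z_i)\ne0$ and $\phi_i(z_j)=0$ for $j<i$. These functions are linearly independent, so $m\le w+1$.

Fix rounds $t_1<\dots<t_m$ and linearly independent $\phi_1,\dots,\phi_m$. Novelty requires $x_{t_j}$ to solve $\phi_{j+1}=\dots=\phi_m=0$. If this system is solvable, its coefficient matrix has rank $m-j$. As in [Odlyzko, 1988], Gaussian elimination then expresses $m-j$ coordinates as functions of earlier coordinates. By Condition 2, the conditional probability that $x_{t_j}$ solves the system is at most $(1-\gamma)^{m-j}$.

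A novel subsequence of length $m$ thus exists with probability at most
$$(T|\mathcal H|)^m e^{-\gamma m(m-1)/2}.$$
This is at most $\delta$ when $m-1=\lceil2\Lambda(\mathcal H)/\gamma\rceil$. □

**Proof of Theorem 2.** Work on the events of Theorem 1 and Lemma 3. Consider a round with $a_t=a$. Let $(g,J)$ and $x'$ attain $\mathrm{UCB}_a$, and put $S=(J\cup J^a)\cap\hat U$. Since every true pair is plausible,
$$r_t\le g(x')-f_a(x_t).\tag{4}$$
Apply (2) to $(g,J)$ with $J'=J^a$, and to $(f_a,J^a)$ with $J'=J$. For any $z,z'$ that agree on $S$, this gives
$$|g(z')-f_a(z)|\le2\alpha\sqrt{\ell/n_a([z]_S)}.\tag{5}$$
In particular, (5) applies to $z=x_t$ and $z'=x'$. We claim that
$$\#\{t:r_t\ge\varepsilon\}\le Q/\varepsilon^2\qquad\text{for all }\varepsilon\in(0,1].\tag{6}$$
Fix $a$ and $\varepsilon$, and consider the rounds with $a_t=a$ and $r_t\ge\varepsilon$.

*Group model.* By (4) and (5), each such round satisfies
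$$n_a([x_t]_S)<N:=\lfloor4\alpha^2\ell/\varepsilon^2\rfloor+1\le5\alpha^2\ell/\varepsilon^2.$$
Split these rounds into at most $2^k$ classes according to the values of $x_t$ on $J^a$. The group $H_t=[x_t]_{J\cap\hat U}$ belongs to $\mathcal H_{\rm grp}(W)$. An earlier member of the same class that lies in $H_t$ also lies in $[x_t]_S$, so there are fewer than $N$ such members. By Lemma 2, each class has at most $N\nu_{\rm grp}$ rounds. Summing over classes and items proves (6).

*Logistic model.* Put $\kappa=1/\sigma'(B)$, the Lipschitz constant of $\sigma^{-1}$ on $[\sigma(-B),\sigma(B)]$. Choose $c_k\ge1$ with the following property. Whenever a point of $\{0,1\}^j$, $j\le2k$, lies in the affine hull of a subset of that cube, it is an affine combination of the subset with coefficients of total absolute value at most $c_k$. Such a constant exists because there are finitely many configurations.

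Let $N=\lceil(c_k\kappa\alpha)^2\ell/\varepsilon^2\rceil$. Call $\zeta\in\{0,1\}^S$ *frequent* if $n_a(\{x:x_S=\zeta\})\ge N$. Write $x^\zeta$ for $x$ with its coordinates in $S$ replaced by $\zeta$. The function
$$h(\zeta)=\sigma^{-1}\big(g((x')^\zeta)\big)-\sigma^{-1}\big(f_a(x_t^\zeta)\big)$$
is affine, and (5) gives $|h(\zeta)|\le2\kappa\alpha\sqrt{\ell/N}$ for frequent $\zeta$. If $x_{t,S}$ were in the affine hull of the frequent patterns, then (4) and $\sigma'\le1/4$ would give
$$r_t\le\tfrac14|h(x_{t,S})|\le\tfrac12c_k\kappa\alpha\sqrt{\ell/N}\le\varepsilon/2,$$
a contradiction.

Hence some affine function $\phi$ of the features in $S$ vanishes on all frequent patterns but not at $x_t$. If there are no frequent patterns, take $\phi=1$. The set $\{\phi\ne0\}\in\mathcal H_{\rm lin}(W)$ contains $x_t$ and fewer than $4^kN$ earlier users who were shown $a$. Lemma 2 bounds the number of rounds under consideration by $4^kN\nu_{\rm lin}$. Summing over items proves (6).

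Finally, $R_T=\int_0^1\#\{t:r_t\ge\varepsilon\}\,d\varepsilon$. By (6) and the gap assumption, the integrand is at most $Q/\max\{\varepsilon,\Delta\}^2$. It is also at most $\min\{T,Q/\varepsilon^2\}$. Integrating gives $2Q/\Delta$ and $2\sqrt{QT}$, respectively. □

### A.2 Proof of Theorems 3 and 4

**Proof of Theorem 3.** *The niche.* Take $q$ disjoint blocks of $2m$ features. Name the features of block $b$ as $u_{b,1},\dots,u_{b,m}$ and $v_{b,1},\dots,v_{b,m}$. Following the sequential encoding of [Sinz, 2005], declare these two-feature patterns *forbidden*:
$$(u_{b,i},v_{b,i})=(1,0)\quad(1\le i\le m),$$
$$(v_{b,i-1},v_{b,i})=(1,0),\qquad(v_{b,i-1},u_{b,i})=(1,1)\quad(2\le i\le m).$$
Let $Z$ be the set of users with no forbidden pattern. In $Z$, the equality $u_{b,i}=1$ forces $v_{b,j}=1$ for all $j\ge i$, and hence $u_{b,j}=0$ for all $j>i$.

For $I=(i_1,\dots,i_q)\in[m]^q$, put
$$G_I=\{x:u_{b,i_b}=1\text{ for all }b\},\qquad Z_I=Z\cap G_I.$$
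The $\tau=m^q$ sets $Z_I$ are disjoint. The assignment $u_{b,i}=\mathbf 1\{i=i_b\}$, $v_{b,i}=\mathbf 1\{i\ge i_b\}$ has no forbidden pattern, so
$$\mu(Z_I)\ge\gamma^{2mq}\ge T^{-1/8}.$$
If $q=0$, there is one index $I$ and $Z_I$ is the whole cube.

*The instances.* The base instance has three kinds of items.

- For each forbidden pattern, one item has mean $\sigma(-3+2j)$, where $j\in\{0,1,2\}$ counts the coordinates on which the user matches that pattern.
- One item has constant mean $1/2$.
- All remaining items, called *contenders*, have constant mean $1/2-\Delta$.

The first two kinds comprise $q(3m-2)+1\le M/2$ items. The best mean is $1/2$ on $Z$, and $\sigma(1)>0.73$ outside $Z$.

For a contender $a$ and an index $I$, the alternative $(a,I)$ raises $f_a$ to $1/2+\Delta$ on $G_I$ and changes nothing else. All these instances belong to the group model, with $|U|=2mq\le K$. They are logistic when $q\le1$. Their means lie in
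$$\{\sigma(-3),\ \sigma(-1),\ \tfrac12-\Delta,\ \tfrac12,\ \tfrac12+\Delta,\ \sigma(1)\},$$
so they have gap $\Delta$.

*Testing each alternative.* Fix an algorithm. We may assume its expected regret on each of these instances is at most $\rho=M\tau\log T/(1000\Delta)$, since otherwise the claimed bound already holds for it. We have $\tau\le2^{mq}\le T^{1/16}$, $\log T\le6T^{1/16}$ and $M/\Delta^2\le T^{1/2}$. Therefore $\rho/\Delta\le0.006\,T^{5/8}$.

Let $N_{a,I}$ count recommendations of $a$ to users in $Z_I$, and let $N_a^{\rm out}$ count those to users outside $Z$. Write $P_0$ and $P_{a,I}$ for the laws of the history under the base instance and the alternative. Put $\pi=\mu(Z_I)$ and $D=\{N_{a,I}\ge\pi T/4\}$.

Under $P_0$, the event $D$ entails regret at least $\Delta\pi T/4$. Under $P_{a,I}$, its complement entails at least the same regret unless fewer than $\pi T/2$ users fall in $Z_I$. By Chebyshev's inequality, this exception has probability at most $4/(\pi T)$. Markov's inequality now gives
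$$P_0(D)+P_{a,I}(D^c)\le\frac{4+8\rho/\Delta}{\pi T}\le\frac12T^{-1/4},$$
where we used $T\ge40000$, a consequence of (3).

The Bretagnolle–Huber inequality states that $P(D)+P'(D^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any two laws $P,P'$ [Lattimore and Szepesvári, 2020, Theorem 14.2]. Hence $\mathrm{KL}(P_0\|P_{a,I})\ge\frac14\log T$.

The two instances differ only when $a$ is shown to a user in $G_I\subset Z_I\cup Z^c$. Each such observation contributes divergence $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le10\Delta^2$. By the chain rule,
$$E_0N_{a,I}+E_0N_a^{\rm out}\ge L:=\frac{\log T}{40\Delta^2}\qquad\text{for every contender }a\text{ and every }I.$$

*Adding the costs.* Put $z=E_0N_a^{\rm out}$. In the base instance, recommending $a$ costs $\Delta$ in $Z$ and more than $1/5$ outside it. Since the sets $Z_I$ are disjoint, the expected regret due to $a$ is at least
$$\Delta\tau(L-z)_++\frac z5\ \ge\ L\min\Big\{\Delta\tau,\frac15\Big\}\ \ge\ \frac{\log T}{200\Delta}\min\Big\{\tau,\frac1\Delta\Big\}.$$
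Summing over at least $M/2$ contenders completes the proof. □

**Proof of Theorem 4.** Put $q=k$ in the group model and $q=1$ in the logistic model.

For the lower bound, let $c=\min\{1/(6k^2),\,1/(16k\log(1/\gamma))\}$. If $cs\ge1$, then $m=\lfloor cs\rfloor\ge cs/2$ satisfies the hypotheses of Theorem 3, because $s\le K\le kM$ and $s\le\log T$. If $cs<1$, then $s$ is bounded by a constant, and Theorem 3 with zero blocks suffices.

For the upper bound, take $\delta=1/T$. By (3), $\ell=O(\log T)$, $\nu_{\rm grp}=O(s^k)$ and $\nu_{\rm lin}=O(s)$. Theorem 2 gives expected regret $O(Ms^q\log T/\Delta)$.

It remains to attain $O(M\log T/\Delta^2)$. Begin OGB with a fixed schedule that shows each item to
$$n^*=\lceil10\alpha^2\ell\gamma^{-2k}\Delta^{-2}\rceil$$
users. If $Mn^*\ge T$, the bound is immediate. Otherwise, every group of width at most $2k$ has probability at least $\gamma^{2k}$. By the Chernoff bound, its count for a given item at the end of the schedule is below $\gamma^{2k}n^*/2$ with probability at most $\exp(-\gamma^{2k}n^*/8)\le e^{-\ell}$.

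With probability at least $1-\delta$, all these counts are therefore at least $5\alpha^2\ell/\Delta^2$. On this event and that of Lemma 3, (4) and (5) give $r_t\le2\Delta/\sqrt5<\Delta$ in every later round, so $r_t=0$. The expected regret is at most $Mn^*+2$. □

**Remark 1.** *The group-model bounds also track the dependence on $k$. Suppose in addition that $K^k\le T$ and $M\ge s$. Then $\Lambda(\mathcal H_{\rm grp}(U))=O(k+\log T)$, so $\nu_{\rm grp}\le(C_\gamma(1+s/k))^k$. Theorem 3 applies with $m$ of order $s/k$, or with zero blocks if $s/k$ is small. Thus $\mathfrak R_{\rm grp}$ equals $\frac{M\log T}{\Delta}\min\{(1+s/k)^k,1/\Delta\}$ up to a factor $C_\gamma^k$, where $C_\gamma$ denotes constants depending only on $\gamma$.*

### A.3 Proof of Lemmas 1 to 3

**Proof of Lemma 1.** Put $\lambda=\gamma\eta\le1/2$, and call the sum $\Phi$. We use induction on $d$, with $\Phi=0$ for an empty list. When $d=0$, every group is the single point and only $E_m$ is nonempty, so $\Phi=1$.

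For $d\ge1$, write $E^b\subset\{0,1\}^{d-1}$ for the section of a set $E$ at $x_1=b$. Conditioning on the first bit gives
$$p(E)\le(1-\gamma)\max_bp(E^b)+\gamma\min_bp(E^b).\tag{7}$$
Form three lists in dimension $d-1$, preserving the order. For $b=0,1$, list $b$ consists of the nonempty sections $H_i^b$, and its difference sets are the $E_i^b$. List $*$ consists of the sections of those $H_i$ that do not fix the first feature. Its difference sets satisfy $E_i^*\supset E_i^0\cup E_i^1$.

By induction, the corresponding sums $\Phi_0,\Phi_1,\Phi_*$ are at most $1$. It suffices to verify, term by term, that
$$\Phi\le\lambda\Phi_0+\lambda\Phi_1+(1-2\lambda)\Phi_*.$$

If $H_i$ fixes $x_1=b$, then $p(E_i)\le p(E_i^b)$ and $\operatorname{wd}(H_i^b)=\operatorname{wd}(H_i)-1$. Its term in $\Phi$ is therefore at most its term in $\lambda\Phi_b$.

Otherwise, $H_i$ has the same width in all the lists. Let $u\ge v$ be the two numbers $p(E_i^0),p(E_i^1)$. There is nothing to prove if $u=0$. If $u>0$, then (7), concavity of $z\mapsto z^\eta$, and $v/u\le(v/u)^\eta$ give
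$$p(E_i)^\eta\le u^\eta\big(1-\lambda(1-v/u)\big)\le(1-\lambda)u^\eta+\lambda v^\eta.$$
Since $u\le p(E_i^*)$, the right side is at most $\lambda u^\eta+\lambda v^\eta+(1-2\lambda)p(E_i^*)^\eta$. □

**Proof of Lemma 2.** We use the bucketing argument of [Russo and Van Roy, 2013]. Distribute the members, in order, among $N$ buckets. The set $H$ associated with the current member contains fewer than $N$ earlier members, so some bucket has no member in $H$. Put the current member there. Each bucket remains $\mathcal H$-novel and so has at most $\nu(\mathcal H)$ members. □

**Proof of Lemma 3.** *Concentration.* For an item $a$ and a group $G$, let $\sum'$ denote summation over earlier rounds with $a_t=a$ and $x_t\in G$. We require, at all times and for all groups of width at most $2k$,
$$\Big|\sum{}'(y_t-f_a(x_t))\Big|\le\sqrt{\ell\,n_a(G)}.\tag{8}$$
In the first setting of Theorem 2 we require two further bounds. Let $G$ have width less than $2k$ and not fix $i$, and put $\xi_t=\mathbf 1\{x_{t,i}=b\}-\mu(x_i=b)$. Whenever $i$ was outside $\hat U$ in all earlier rounds, we require
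$$\Big|\sum{}'\xi_t\Big|\le\sqrt{\ell\,n_a(G)},\qquad\text{and, if }i\notin U,\quad\Big|\sum{}'\xi_ty_t\Big|\le\sqrt{\ell\,n_a(G)}.\tag{9}$$

The sum in (8) is a martingale. So are those in (9), stopped when $i$ enters $\hat U$. Indeed, until then both $a_t$ and membership in $G$ can be determined before $x_{t,i}$ is revealed. If $i\notin U$, then $y_t$ can also be revealed first without changing the law of $x_{t,i}$.

Each included increment lies conditionally in an interval of length at most $1$. For a given count $n$, Hoeffding's lemma and the maximal inequality for nonnegative supermartingales bound the probability of a violation by $2e^{-2\ell}$. There are at most $3MT(2d+1)^{2k}$ combinations of sum and count. All the required bounds thus hold with probability at least $1-\delta$, and we assume them from now on.

If $\hat U=[d]$ from the start, then $f_a$ is constant on every group appearing in (2) for the pair $(f_a,J^a)$, and (8) proves plausibility. It remains to treat the first setting.

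*No false detections.* Suppose $i\notin U$ has not yet been detected. In the notation of (1),
$$n_a(G')\big(\bar y_a(G')-\bar y_a(G)\big)=\sum{}'\xi_t\big(y_t-\bar y_a(G)\big),$$
because $\sum'(y_t-\bar y_a(G))=0$. By (9), the absolute value is at most $2\sqrt{\ell n_a(G)}$. Hence $i$ is not detected, and $\hat U\subset U$ throughout.

*Plausibility.* Fix a round, an item $a$, a vector $x$, and $S=(J^a\cup J')\cap\hat U$ with $|J'|\le k$. List $J^a\setminus\hat U$ as $i_1,\dots,i_h$, where $h\le k$. For $0\le j\le h$, put
$$G_j=[x]_{S\cup\{i_1,\dots,i_j\}},\qquad n_j=n_a(G_j).$$
These groups have width at most $2k$, and $f_a$ is constant on $G_h$.

If $n_0\le\alpha^2\ell$, then (2) is trivial. Otherwise, let $\theta=2/\gamma\ge4$, so that $n_0>25\theta^{k+1}\ell$. Whenever $n_{j-1}\ge\theta^2\ell$, the first bound in (9) gives
$$n_j\ge\gamma n_{j-1}-\sqrt{\ell n_{j-1}}\ge n_{j-1}/\theta.$$
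By induction this applies for every $j\le h$, and $n_j\ge n_0\theta^{-j}$.

Since $i_j$ is not detected, (1) fails for the pair $G_{j-1},G_j$. Therefore
$$|\bar y_a(G_j)-\bar y_a(G_{j-1})|\le\frac{2\sqrt{\ell n_{j-1}}}{n_j}\le2\theta^{(j+1)/2}\sqrt{\ell/n_0}.$$
As $\sqrt\theta\ge2$, these differences sum to at most $4\theta^{(k+1)/2}\sqrt{\ell/n_0}$. Finally, (8) gives $|f_a(x)-\bar y_a(G_h)|\le\theta^{k/2}\sqrt{\ell/n_0}$. Together,
$$|f_a(x)-\bar y_a(G_0)|\le5\theta^{(k+1)/2}\sqrt{\ell/n_0}=\alpha\sqrt{\ell/n_0},$$
which is (2). □
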